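\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mp}{\mathcal{M}_p}
\newcommand{\Mc}{\mathcal{M}_c}
\newcommand{\Safe}{\mathbb{S}}

\begin{document}

\title{A Short Proof for the Synthesis of\\ Universal Safety Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Universal Safety Controllers}
\institute{}
\maketitle

\begin{abstract}
A \emph{universal controller} is computed from a specification alone. Each of
its outputs carries a \emph{prophecy}, the set of plants for which that output
may be used. Finkbeiner, Metzger, Nayak, and Schmuck showed that, for
finite-state Moore processes that observe all outputs, every safety LTL formula
has a correct and most permissive universal controller. Its prophecies are
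recognized by tree automata of size linear in the formula's deterministic safety
automaton. Over a fixed set of propositions, it yields a controller for every
plant that admits one, in time doubly exponential in the formula and linear in
the plant. We give a short, elementary proof of this result. One cycle of three
implications shows that the tree automata are exact, that finite-state
controllers suffice, and that a single pruning pass evaluates all prophecies on
a given plant. The only result we import is the translation from safety LTL to
deterministic automata.
\end{abstract}

\section{Introduction}

The automatic construction of controllers goes back to Church's synthesis
problem~\cite{Church} and to the supervisory control theory of Ramadge and
Wonham~\cite{WR}. In a common form of the task, we are given a temporal formula
and a model of the system to be controlled, the \emph{plant}, and we solve a game
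on their product. The answer is then tied to that one plant. Finkbeiner, Metzger,
Nayak, and Schmuck~\cite{FMNS25} proposed to process the formula first. Their
\emph{universal controller} attaches to each output a condition on the plant,
called a \emph{prophecy}. When a plant is supplied, evaluating these conditions
tells us which outputs to use.

\begin{example}\label{ex:running}
A vehicle can stay on the road or drive through a river. The controller sets the
proposition $\mathit{ford}$, the environment sets $\mathit{flood}$, and the plant
sets $\mathit{stuck}$. The specification is $\Box\neg\mathit{stuck}$. The formula
alone does not say whether fording is allowed: it is harmless for an amphibious
vehicle, while a car may be caught by a flood. The prophecy of $\mathit{ford}$
consists of the vehicles that can enter the river now and still be kept from ever
getting stuck.
\end{example}

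\subsubsection*{Contribution.}
We reprove the main result of~\cite{FMNS25}, that is, its Theorems~1--3 and
Corollary~1, in the original setting: safety LTL over a fixed set of propositions,
and finite-state Moore processes that observe all outputs. The full statement is
Corollary~\ref{cor:main} below.

The original proof treats the parts of the result separately. Correctness and
permissiveness each receive an argument about infinite runs. The language of the
tree automata is justified by reference to the automata-theoretic construction
for reactive synthesis; this step must turn an arbitrary accepting run into a
\emph{finite-state} controller. Prophecies are then evaluated through a reduction
from tree automaton membership to two-player games, with a cache to avoid solving
games repeatedly.

We obtain correctness and permissiveness from the transitivity of reachability
(Theorem~\ref{thm:consistent}). The rest follows from one cycle
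(Theorem~\ref{thm:cycle}):
\[
\text{controller}\ \Rightarrow\ \text{run of the tree automaton}\ \Rightarrow\
\text{unpruned move}\ \Rightarrow\ \text{controller}.
\]
Each implication takes one paragraph and inspects a single transition. Since the
cycle passes through both the automaton and the algorithm, it proves both correct
at once. It needs no membership game, no determinacy or finite-memory theorem,
and no cache.

\subsubsection*{Related Work.}
The definitions, the witness used for permissiveness, and, up to a small change,
the tree automata are those of~\cite{FMNS25}. The closest other work is its
sequel~\cite{FMNS26}, which learns approximate prophecies. The proof of
Theorem~1 there relates prophecies to moves into the winning region of the product
game, taking the solution of that game as given. This is the game form of the
equivalence of (a) and (c) in our Theorem~\ref{thm:cycle}. The sequel also
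introduces forward-completeness, which our proof covers.

The pruning procedure is classical. It is the standard algorithm for safety
games, and it underlies supremal supervisors~\cite{WR}, permissive
strategies~\cite{BJW}, and the emptiness test for looping tree
automata~\cite{BT}. Its linear-time implementation uses the counters of Dowling
and Gallier~\cite{DG}. Our contribution is the arrangement of these ingredients
into a short and complete proof.

\section{Preliminaries}

\noindent\textit{System Architectures.}
A fixed finite set of propositions $O_p\uplus O_c\uplus O_e$ is divided among the
plant, the controller, and the environment. Their output alphabets are
$B=2^{O_p}$, $C=2^{O_c}$, and $E=2^{O_e}$. A trace is an infinite word over
$\Sigma=B\times C\times E$.

\medskip
\noindent\textit{Process Strategies.}
A \emph{plant} is a finite Moore machine $\Mp=(S,s_0,\tau_p,o_p)$ with
$\tau_p\colon S\times C\times E\to S$ and $o_p\colon S\to B$. A
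\emph{controller} is a finite Moore machine $\Mc=(R,r_0,\tau_c,o_c)$ with
$\tau_c\colon R\times B\times E\to R$ and $o_c\colon R\to C$. For either kind of
machine, $\M(s)$ is $\M$ started in state $s$. In each step, both machines emit
the output of their current state, the environment picks some $e\in E$, and both
machines update their states. We write $\Mp\parallel\Mc\models\varphi$ if every
resulting trace satisfies $\varphi$.

\medskip
\noindent\textit{Safety Automata.}
A deterministic safety automaton (DSA) $\A=(Q,q_0,\delta,F)$ has a finite state
set $Q$, a total transition function $\delta\colon Q\times\Sigma\to Q$, and safe
states $F\subseteq Q$. It accepts the traces whose run visits only $F$. An LTL
formula $\varphi$ is a \emph{safety} formula if some DSA accepts exactly its
models. We use the standard fact that such a DSA can then be computed from
$\varphi$ in time $2^{2^{O(|\varphi|)}}$~\cite{KV}. From now on, $\A$ is any DSA
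for $\varphi$.

\medskip
\noindent\textit{Products.}
Given a plant, a \emph{position} is a pair $v=(q,s)\in Q\times S$, and
$v_0=(q_0,s_0)$. A \emph{move} at $v$ is a pair $(v,\alpha)$ with $\alpha\in C$.
Its \emph{targets} are the positions
\[
v\cdot(\alpha,e)=\bigl(\delta(q,o_p(s),\alpha,e),\ \tau_p(s,\alpha,e)\bigr),
\qquad e\in E.
\]
Given also a controller, a \emph{configuration} is a triple $(v,r)=(q,s,r)$ with
$r\in R$. Its \emph{$e$-successor} is
$\bigl(v\cdot(o_c(r),e),\ \tau_c(r,o_p(s),e)\bigr)$. A configuration is
\emph{secure} if every configuration reachable from it, including itself, has its
automaton state in $F$. Every finite path extends to an infinite one, so
$(q,s,r)$ is secure exactly when $\A$, started in $q$, accepts all traces of
$\Mp(s)\parallel\Mc(r)$. In particular,
\begin{equation}\label{eq:secure}
\Mp\parallel\Mc\models\varphi\quad\Longleftrightarrow\quad
(v_0,r_0)\text{ is secure}.
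\end{equation}

\noindent\textit{Tree Automata.}
The \emph{tree} of a plant is the map $t\colon(C\times E)^*\to B$ that gives its
output after each input word. In the tree of $\Mp(s)$, the subtree at the child
$(\alpha,e)$ of the root is the tree of $\Mp(\tau_p(s,\alpha,e))$. A tree
automaton has a finite state set $Z$, an initial state, and transitions $(z,b,f)$
with $z\in Z$, $b\in B$, and $f\colon C\times E\to Z$. A \emph{run} on $t$ is a
map $\eta\colon(C\times E)^*\to Z$ that sends the root to the initial state, such
that $(\eta(w),\,t(w),\,d\mapsto\eta(wd))$ is a transition for every node $w$. We
only need safety tree automata in which all states are safe, so a plant is
\emph{accepted} if there is a run on its tree. The automaton \emph{recognizes}
the set of plants that it accepts.

\section{Universal Controllers}

We recall the notions of~\cite{FMNS25}, specialized to universal controllers
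that have the states and transitions of $\A$.

\begin{definition}[Admissibility]
A plant $\Mp$ is \emph{admissible} if $\Mp\parallel\Mc\models\varphi$ for some
controller $\Mc$.
\end{definition}

\begin{definition}[Universal controller]
A \emph{universal controller} $\U=(Q,q_0,\delta,\kappa)$ assigns to each
$q\in Q$ and $\alpha\in C$ a set $\kappa(q,\alpha)$ of plants, the
\emph{prophecy} of $\alpha$ at $q$.
\end{definition}

A controller follows $\U$ if it only uses outputs whose prophecy holds for the
plant in its current state.

\begin{definition}[Consistency]
A controller $\Mc$ is \emph{consistent} with $\U$ for $\Mp$ if
$\Mp(s)\in\kappa(q,o_c(r))$ for every configuration $(q,s,r)$ reachable from
$(v_0,r_0)$.
\end{definition}

\begin{definition}[Correctness and permissiveness]
$\U$ is \emph{correct} if, for all admissible $\Mp$ and all $\Mc$, consistency
implies $\Mp\parallel\Mc\models\varphi$. It is \emph{most permissive} if the
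converse implication holds for all such $\Mp$ and $\Mc$.
\end{definition}

As noted in~\cite{FMNS26}, these two properties alone still allow a prophecy to
lead into a dead end. That paper therefore calls $\U$ \emph{forward-complete}
if, whenever $\Mp\in\kappa(q,\alpha)$, some controller is consistent with
$(Q,q,\delta,\kappa)$ for $\Mp$.

\section{Prophecies for Controller Synthesis}

We first show that the safe prophecies of~\cite{FMNS25} have these three
properties. We then characterize them by tree automata and by pruning.

\subsection{Safe Prophecies}

\begin{definition}[Safe prophecy]
For $q\in Q$ and $\alpha\in C$, the set $\Safe^{q,\alpha}$ contains a plant $\Mp$
if some controller with $o_c(r_0)=\alpha$ makes $(q,s_0,r_0)$ secure. We call
such a controller a \emph{witness}.
\end{definition}

\begin{theorem}\label{thm:consistent}
Let $\A$ be a DSA for $\varphi$, and let $\U=(Q,q_0,\delta,\kappa)$ with
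$\kappa(q,\alpha)=\Safe^{q,\alpha}$. For every plant $\Mp$, a controller $\Mc$ is
consistent with $\U$ if and only if $\Mp\parallel\Mc\models\varphi$. Thus $\U$ is
correct and most permissive. It is also forward-complete.
\end{theorem}

\begin{proof}
We use~\eqref{eq:secure}. If $(v_0,r_0)$ is secure, so is every $(q,s,r)$
reachable from it, and $\Mc(r)$ witnesses $\Mp(s)\in\Safe^{q,o_c(r)}$.
Conversely, $\Safe^{q,\alpha}$ is empty for $q\notin F$, so a consistent
controller never reaches such a $q$. The first implication holds for any choice
of initial state in $Q$, which gives forward-completeness. \qed
\end{proof}

\subsection{Automata for Prophecies}

The tree automaton simulates $\A$, guesses a controller output at each node, and
ignores the directions that belong to other outputs. For $p\in Q$, $b\in B$, and
$\beta\in C$, let
\[
f_{p,b,\beta}(\beta',e)=
\begin{cases}
\delta(p,b,\beta,e)&\text{if }\beta'=\beta,\\
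\top&\text{otherwise.}
\end{cases}
\]
The automaton $\A^{q,\alpha}$ has states $Q\uplus\{\iota,\top\}$ and initial
state $\iota$. For each $b\in B$ it has the transitions
\begin{itemize}
\item $(p,b,f_{p,b,\beta})$ for all $p\in F$ and $\beta\in C$,
\item $(\top,b,d\mapsto\top)$, and
\item $(\iota,b,f_{q,b,\alpha})$, provided that $q\in F$.
\end{itemize}
Only the last item depends on $(q,\alpha)$, and $\iota$ occurs only at the root
of a run. Unlike~\cite{FMNS25}, we give unsafe states no transitions, so there
is no acceptance condition to check. The proviso $q\in F$ handles DSAs whose
unsafe states are not absorbing.

\medskip
\noindent\textbf{Pruning.}
Fix a plant, and let $W$ initially contain all moves at positions in $F\times S$.
Call a position \emph{dead} if $W$ contains no move at it. Apply the following
rule, in any order, for as long as possible:
\begin{center}
\emph{delete from $W$ a move that has a dead target.}
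\end{center}
This stops because $W$ is finite. The remaining moves \emph{survive}, and a
position with a surviving move is \emph{live}. By construction,
\begin{equation}\label{eq:closed}
\text{live positions lie in $F\times S$, and targets of surviving moves are live.}
\end{equation}
A \emph{selection} is a map $g\colon Q\times S\to C$ such that $(u,g(u))$
survives for every live $u$. It defines a controller $\M_g$ with state set
$Q\times S$: in state $u$, it outputs $g(u)$ and, on input $(b,e)$, goes to
$u\cdot(g(u),e)$.

\begin{theorem}\label{thm:cycle}
For every DSA $\A$, plant $\Mp$, position $v=(q,s)$, and output $\alpha\in C$,
the following are equivalent:
\begin{enumerate}
\item[(a)] $\Mp(s)\in\Safe^{q,\alpha}$;
\item[(b)] $\A^{q,\alpha}$ accepts $\Mp(s)$;
\item[(c)] the move $(v,\alpha)$ survives.
\end{enumerate}
In particular, $\Safe^{q,\alpha}$ is recognized by a safety tree automaton with
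$|Q|+2$ states.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Take a witness $\Mc$ and mark the tree of $\Mp(s)$ from the
top. The root gets the secure configuration $(q,s,r_0)$. If a node is marked
$(p,s',r)$, then for each $e\in E$ its child $(o_c(r),e)$ gets the $e$-successor
of that configuration. All remaining nodes get $\top$. At a node marked
$(p,s',r)$, the plant is in state $s'$ by induction on the depth, and $p\in F$ by
security. So after replacing each configuration by its automaton state, this
node uses the transition $(p,b,f_{p,b,o_c(r)})$ with $b=o_p(s')$. Nodes marked
$\top$ have only children marked $\top$. Since $o_c(r_0)=\alpha$, renaming the
root to $\iota$ gives a run of $\A^{q,\alpha}$.

\smallskip
(b)$\Rightarrow$(c). Every move satisfying (b) is initially in $W$, as $\iota$
has no transitions when $q\notin F$. Suppose that some such move is deleted, and
let $(v,\alpha)$ be the first. At that moment, some target
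$v'=v\cdot(\alpha,e)=(q',s')$ is dead. A run given by (b) has state $q'$ at the
child $(\alpha,e)$ of the root. The transition used there has the form
$(q',b,f_{q',b,\alpha'})$ with $q'\in F$ and $\alpha'\in C$. The part of the run
rooted at this child, with its root renamed to $\iota$, is therefore a run of
$\A^{q',\alpha'}$ on the tree of $\Mp(s')$. So $(v',\alpha')$ satisfies (b) and
is still in $W$. This contradicts $v'$ being dead.

\smallskip
(c)$\Rightarrow$(a). Let $g$ be any selection, and run the plant with $\M_g$. The
$e$-successor of a configuration $(u,u)$ is $(u',u')$, where
$u'=u\cdot(g(u),e)$. By~\eqref{eq:closed}, if $u$ is live, then
$u\in F\times S$ and $u'$ is live. Hence
\begin{equation}\label{eq:selection}
(u,u)\text{ is secure under $\M_g$ for every live position $u$.}
\end{equation}
If $(v,\alpha)$ survives, we may choose $g$ with $g(v)=\alpha$. Then $\M_g(v)$ is
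a witness for~(a). \qed
\end{proof}

\begin{example}
For Example~\ref{ex:running}, let $\A$ stay in the safe state $q_0$ until it
reads $\mathit{stuck}$, and then enter an unsafe sink $q_1$. Model the car with
states $\mathit{road}$, $\mathit{river}$, and $\mathit{mud}$. From
$\mathit{road}$ it enters $\mathit{river}$ on $\mathit{ford}$ and otherwise
stays. From $\mathit{river}$ it enters $\mathit{mud}$ on $\mathit{flood}$ and
otherwise returns to $\mathit{road}$. The state $\mathit{mud}$ is a sink, and it
alone outputs $\mathit{stuck}$. Pruning deletes both moves at
$(q_0,\mathit{mud})$, then both at $(q_0,\mathit{river})$, and then
$\mathit{ford}$ at $(q_0,\mathit{road})$. So at $q_0$, the car on the road
satisfies the prophecy of $\neg\mathit{ford}$ but not that of $\mathit{ford}$.
\end{example}

\section{Universal Controller Synthesis}

It remains to count the cost of the two phases: building the universal
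controller and composing it with a plant.

\subsection{Universal Controllers}\label{sec:build}

As in~\cite[Algorithm~1]{FMNS25}, we translate $\varphi$ into $\A$ and annotate
each pair $(q,\alpha)$ with $\A^{q,\alpha}$. The transitions out of
$Q\cup\{\top\}$ are stored once, and each pair adds at most $|B|$ transitions out
of $\iota$. Since the propositions are fixed, this takes time $O(|Q|)$ after the
translation. No plant is involved.

\subsection{Composition}

Algorithm~\ref{alg:composition} carries out the pruning with a worklist $D$ of
dead positions that have not yet been processed.

\begin{algorithm}[ht]
\caption{Composition with a plant $\Mp$}\label{alg:composition}
\begin{algorithmic}[1]
\State $W\gets (F\times S)\times C$;\quad $D\gets(Q\setminus F)\times S$
\While{$D\neq\emptyset$}
  \State remove a position $u$ from $D$
  \For{each $(v,\alpha)\in W$ that has $u$ as a target}
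    \State delete $(v,\alpha)$ from $W$; if $v$ is now dead, add it to $D$
  \EndFor
\EndWhile
\If{$v_0$ is dead} \Return ``not admissible'' \EndIf
\State \Return $\M_g(v_0)$ for any selection $g$
\end{algorithmic}
\end{algorithm}

Every dead position enters $D$ exactly once, and processing it deletes all
remaining moves that have it as a target. So the loop applies the pruning rule
exhaustively. To implement it, store for each position the list of moves that
have it as a target, and a counter of its own remaining moves. The lists have
total length at most $|Q||S||C||E|$, and each is scanned at most once. The
algorithm therefore runs in time $O(|Q||S||C||E|)$.

\subsection{Correctness and Complexity}

We can now state the result of~\cite{FMNS25} in full.

\begin{corollary}\label{cor:main}
Let $\varphi$ be a safety LTL formula over the fixed propositions, and let $Q$ be
the state set of its DSA. From $\varphi$ alone one can compute a correct, most
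permissive, and forward-complete universal controller, whose prophecies are the
safe prophecies, each given by a safety tree automaton with $|Q|+2$ states. For
every plant $\Mp$ with state set $S$, Algorithm~\ref{alg:composition} decides
whether $\Mp$ is admissible and, if so, returns a consistent controller $\Mc$
with $\Mp\parallel\Mc\models\varphi$. The two phases together take time
$2^{2^{O(|\varphi|)}}\cdot|S|$.
\end{corollary}

\begin{proof}
The construction of Section~\ref{sec:build} has the stated properties by
Theorems~\ref{thm:consistent} and~\ref{thm:cycle}. By~\eqref{eq:secure}, $\Mp$ is
admissible exactly when it lies in $\Safe^{q_0,\alpha}$ for some $\alpha$. By
Theorem~\ref{thm:cycle}, this means that $v_0$ is live. In that case
$\Mp\parallel\M_g(v_0)\models\varphi$ by~\eqref{eq:selection}
and~\eqref{eq:secure}, and $\M_g(v_0)$ is consistent by
Theorem~\ref{thm:consistent}. The total time is that of the translation plus
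$O(|Q||S|)$, and $|Q|\le 2^{2^{O(|\varphi|)}}$. \qed
\end{proof}

The proof also covers the on-the-fly composition
of~\cite[Algorithm~2]{FMNS25}, which explores forward from $v_0$ and keeps the
moves that pass the membership test~(b). By Theorem~\ref{thm:cycle}, these are
the surviving moves. For an admissible plant, \eqref{eq:closed} shows that the
exploration visits only live positions, so it never runs out of outputs. Picking
one retained output at each visited position gives a controller that agrees with
some $\M_g(v_0)$ on its reachable states and is thus correct. Once $W$ is
computed, every membership test is a table lookup, so the same time bound holds.

\section{Conclusions}

Universal controller synthesis for safety specifications rests on two
observations. Security passes from a configuration to its successors, which gives
correctness and permissiveness. Runs of the prophecy automata restrict to runs on
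subtrees, so pruning never deletes a move that they accept. The surviving moves
then define a finite-state controller, and one pass over the product of automaton
and plant finds them all.

\begin{thebibliography}{8}

\bibitem{BT}
Baader, F., Tobies, S.: The inverse method implements the automata approach for
modal satisfiability. In: IJCAR (2001)

\bibitem{BJW}
Bernet, J., Janin, D., Walukiewicz, I.: Permissive strategies: from parity games
to safety games. RAIRO Theor. Inform. Appl. \textbf{36}(3), 261--275 (2002)

\bibitem{Church}
Church, A.: Logic, arithmetic, and automata. In: Proceedings of the International
Congress of Mathematicians 1962, pp. 23--35 (1963)

\bibitem{DG}
Dowling, W.F., Gallier, J.H.: Linear-time algorithms for testing the
satisfiability of propositional Horn formulae. J. Log. Program. \textbf{1}(3),
267--284 (1984)

\bibitem{FMNS25}
Finkbeiner, B., Metzger, N., Nayak, S.P., Schmuck, A.-K.: Synthesis of universal
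safety controllers. arXiv:2501.18445 (2025)

\bibitem{FMNS26}
Finkbeiner, B., Metzger, N., Nayak, S.P., Schmuck, A.-K.: Universal safety
controllers with learned prophecies. In: AAAI (2026). arXiv:2511.11390

\bibitem{KV}
Kupferman, O., Vardi, M.Y.: Model checking of safety properties. Formal Methods
Syst. Des. \textbf{19}(3), 291--314 (2001)

\bibitem{WR}
Wonham, W.M., Ramadge, P.J.: On the supremal controllable sublanguage of a given
language. SIAM J. Control Optim. \textbf{25}(3), 637--659 (1987)

\end{thebibliography}

\end{document}
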